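\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\title{A Short Proof of Consistency for Change Point Estimation\\ in High-Dimensional Correlation Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li and Gao (2024) locate a change in the correlation matrix of a high-dimensional sequence by screening the entries and maximizing a CUSUM statistic built from those retained. This paper gives a short, self-contained proof of their consistency theorem. The statistic is a sum over entries, so a time point can beat the true change point only if it does so in at least one entry. The problem thus becomes one-dimensional, and a single maximum of the noise controls both the screening and the location error. The proof gives a stronger probability bound than the original one. It also accounts for the randomness of the retained set and for standardization by sample means and variances.
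\end{abstract}

\noindent\textbf{MSC subject classifications:} Primary 62M10; secondary 62H12.\\
\textbf{Keywords:} Change point estimation, correlation matrix, CUSUM, dimension reduction.

\section{Introduction}

Locating the time at which the distribution of a sequence changes is a basic task in statistics, and the maximizer of a CUSUM statistic is a standard estimator. In one dimension its consistency has a simple explanation: the expected CUSUM is a tent with its peak at the change point, and a uniformly small perturbation cannot move the peak far. See Kokoszka and Leipus \cite{KL98,KL00}.

In high dimensions, many coordinates may carry only noise. Cho and Fryzlewicz \cite{CF} add up only those coordinatewise CUSUMs that exceed a threshold, and Wang and Samworth \cite{WS} project on an estimated sparse direction. For covariance matrices, Wang, Yu and Rinaldo \cite{WYR} study binary segmentation, while Dette, Pan and Yang \cite{DPY} screen the entries and then maximize a U-statistic. Li and Gao \cite{LG} adapt the last approach, with its assumptions, to correlation matrices and choose the threshold $\tau$ by random signflips.

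The main theorem of Li and Gao (Theorem 3.3 of \cite{LG}; we use the numbering of the arXiv version) concerns their estimator $\hat\beta$ of the change point fraction $\beta$. For $T$ observations in dimension $p$ it states that
\begin{equation}\label{LG}
\PP\bigl\{|\hat\beta/\beta-1|\ge\epsilon\bigr\}\le c_6\,p^2T^2e^{-c_7\sqrt\tau},
\end{equation}
and that $\hat\beta$ is consistent when $\tau$ grows fast enough. The only proof we know is theirs. It first treats false inclusions and false exclusions by two separate calculations. It then expands an increment of the aggregated statistic into one quadratic and two linear noise terms, splits each of them again, and bounds the pieces one by one. In that expansion the retained set is handled as fixed and the standardized observations as independent.

This paper proves the theorem without the expansion. If a sum of squares is at least as large at $\hat t$ as at the true change point, then so is one of its terms, and the one-dimensional tent argument applies to that term. The two screening statements follow from the triangle inequality. All three steps are deterministic and involve the same noise level, so one tail bound completes the proof. The tools are not new: the tent argument is that of \cite{KL98,KL00}, arguing on an event where all CUSUM errors are small is common practice \cite{CF,WS,WYR}, and the tail bound is Bernstein's. Our contribution is to reduce the theorem to them. No result from these papers or from \cite{LG} is assumed.

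Section 2 describes the screening step. Section 3 defines the estimator and states the results, and Section 4 concludes. The proofs are in the Appendix.

\section{Detection of Changed Entries}

Let $\boldsymbol y_1,\dots,\boldsymbol y_T\in\mathbb R^p$ be independent, with $p\ge2$ and $T\ge4$, and let $y_{ki}$ have mean $\mu_i$ and variance $\sigma_i^2>0$. The correlation matrix of $\boldsymbol y_k$ is $R_1$ for $k\le t_0$ and $R_2\ne R_1$ for $k>t_0$, where $1\le t_0<T$. The letter $a$ denotes a pair $(i,j)$ with $1\le i<j\le p$. Write
\[
\beta=t_0/T,\qquad b=\min(\beta,1-\beta),\qquad \Delta_a=(R_1-R_2)_{ij},\qquad S=\{a:\Delta_a\ne0\}.
\]
Put $\xi_{ki}=(y_{ki}-\mu_i)/\sigma_i$. The procedure works with standardized observations $x_{ki}$, and we cover two versions.
\begin{itemize}
\item \emph{Population standardization:} $x_{ki}=\xi_{ki}$. The calculations in \cite{LG} are made for this version.
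\item \emph{Sample standardization:} $x_{ki}=(\xi_{ki}-\bar\xi_i)/s_i$, where $\bar\xi_i=T^{-1}\sum_k\xi_{ki}$, $s_i^2=(T-1)^{-1}\sum_k(\xi_{ki}-\bar\xi_i)^2$ and $0/0=0$. This equals $y_{ki}$ standardized by its sample mean and variance, as in the definition of the procedure in \cite{LG}.
\end{itemize}

For $1\le t\le T$ and a sequence $z=(z_1,\dots,z_T)$, define
\[
n_t=\frac{t(T-t)}{T},\qquad Q_t(z)=\sum_{k=1}^T\Bigl(\mathbf 1\{k\le t\}-\frac tT\Bigr)z_k .
\]
The coefficients of $Q_t$ lie in $[-1,1]$, their sum is $0$, and the sum of their squares is $n_t$. Let $G_a(t)=Q_t(x_ix_j)$, where $x_ix_j$ is the sequence $(x_{ki}x_{kj})_k$. For $t<T$, the ratio $G_a(t)/n_t$ is the sample correlation up to time $t$ minus the one after time $t$. The screening statistic of \cite{LG} is therefore a squared seminorm,
\[
\boldsymbol w(a)=\|G_a\|^2,\qquad \|f\|^2=\frac1{T-3}\sum_{t=2}^{T-2}\frac{f(t)^2}{n_t}.
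\]
Given a threshold $\tau>0$ (called $\tau_2$ in \cite{LG}), the retained set is $\hat S=\{a:\boldsymbol w(a)>\tau\}$.

We separate signal from noise. Since $Q_t$ annihilates constants, $\EE Q_t(\xi_i\xi_j)=\Delta_ah(t)$, where $h(t)=\min(t,t_0)-\beta t$. This tent function satisfies
\begin{equation}\label{tent}
h(t_0)-h(t)\ge b\,|t-t_0|,\qquad b\,n_t\le h(t)\le n_t,\qquad \|h\|\ge b\sqrt{T/6}.
\end{equation}
The first relation holds because the slopes are $1-\beta$ and $-\beta$. The second holds because $h(t)$ is $n_t(T-t_0)/(T-t)$ for $t\le t_0$ and $n_tt_0/t$ for $t\ge t_0$. The third follows from the second: the mean of $n_1,\dots,n_{T-1}$ is $(T+1)/6$, and deleting the two smallest terms does not decrease it.

Let $\nu$ be the harmonic mean of $n_2,\dots,n_{T-2}$. These numbers lie in $[1,T/4]$ and $1/n_t=1/t+1/(T-t)$, so
\begin{equation}\label{nu}
1\le\nu\le \frac T4,\qquad \nu\ge\frac{T-3}{2\log T}.
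\end{equation}
Define the noise and its level by
\[
N_a(t)=G_a(t)-\Delta_ah(t),\qquad M=\max_a\max_{1\le t\le T}\frac{|N_a(t)|}{\sqrt{n_t+\nu}}.
\]
The mean of $(n_t+\nu)/n_t$ over $2\le t\le T-2$ is exactly $2$, and $n_t+\nu\le T/2$. Hence, for all $a$ and $t$,
\begin{equation}\label{noise}
\|N_a\|\le\sqrt2\,M,\qquad |N_a(t)|\le M\sqrt{T/2}.
\end{equation}

\section{Estimation of the Change Point}

In this notation the CUSUM statistic and the estimator of \cite{LG} are
\[
U_T(t)=\frac1{T^2}\sum_{a\in\hat S}G_a(t)^2,\qquad \hat\beta=\hat t/T,
\]
where $\hat t$ is any maximizer of $U_T$ over $1\le t\le T$. We work under the three assumptions of \cite{LG}. As there, $\tau$ enters the assumptions and bounds as a number; random thresholds are covered in Remark \ref{random}.

\begin{assumption}\label{A1}
There are $C_1,C_2>0$ with $\PP(|\xi_{ki}|>r)\le C_1e^{-C_2r^2}$ for all $k$, $i$ and $r>0$.
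\end{assumption}

\begin{assumption}\label{A2}
Every $a\in S$ satisfies $|\Delta_a|>C_3\,b^{-2}\sqrt{\tau/T}$. Here $C_3$ is a constant with $C_3\ge\sqrt{12}\,b$, for instance any $C_3\ge\sqrt3$.
\end{assumption}

\begin{assumption}\label{A3}
There is a constant $c>0$ such that $p^2T^2e^{-c\sqrt\tau}\to0$.
\end{assumption}

The lower bound on $C_3$ is the one required in the proofs of \cite{LG}; see Remark \ref{const}. The first theorem involves no probability. It says that $M$ controls both steps of the procedure.

\begin{theorem}\label{det}
Under Assumption \ref{A2}, every realization with $M\le\sqrt\tau/4$ satisfies
\[
\hat S=S\qquad\text{and}\qquad |\hat\beta-\beta|\le\frac{\sqrt2\,M}{C_3\sqrt\tau}\,b .
\]
\end{theorem}

Combining it with a tail bound for $M$ gives the main theorem.

\begin{theorem}\label{main}
Let Assumptions \ref{A1} and \ref{A2} hold, with either standardization. There is $c_1\in(0,1]$, depending only on $C_1,C_2,C_3$, such that for $0<\epsilon\le1$,
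\begin{equation}\label{strong}
\PP\bigl\{\hat S\ne S\ \text{ or }\ |\hat\beta-\beta|\ge\epsilon b\bigr\}\le3p^2T\exp\Bigl\{-c_1\epsilon^2\sqrt{\tau\min(\tau,\nu)}\Bigr\}.
\end{equation}
In particular, for every $\epsilon>0$,
\begin{equation}\label{weak}
\PP\bigl\{|\hat\beta/\beta-1|\ge\epsilon\bigr\}\le3p^2T\,e^{-c_1\min(\epsilon,1)^2\sqrt\tau}.
\end{equation}
If Assumption \ref{A3} also holds, with any value of $c$, then $\hat\beta/\beta\to1$ and $\hat\beta-\beta\to0$ in probability.
\end{theorem}

Inequality \eqref{weak} is \eqref{LG} with $T$ in place of $T^2$. The constants do not depend on $\beta$, so the change point may approach either end of the sequence as far as Assumption \ref{A2} allows.

\begin{remark}[The constant $C_3$]\label{const}
In \cite{LG} the size of $C_3$ is fixed inside the proof of Theorem 3.2, which needs $Tb^2\lambda^2\ge12\tau$ for $\lambda=C_3b^{-2}\sqrt{\tau/T}$. This is exactly $C_3\ge\sqrt{12}\,b$. We use it only to show $S\subset\hat S$. For arbitrary $C_3>0$, our proof still bounds $\PP\{\hat S\ne\emptyset,\ |\hat\beta-\beta|\ge\epsilon b\}$ by the right side of \eqref{strong}.

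The restriction to $\hat S\ne\emptyset$ is then unavoidable. Take $p=2$, $\beta=1/2$, $\tau=\log^3T$ and $|\Delta_a|=\sqrt{\tau/T}$, which is allowed when $C_3<1/4$. By \eqref{tent}, \eqref{noise} and Lemma \ref{tail}, we have $\|G_a\|\le\sqrt\tau/2+\sqrt2M<\sqrt\tau$ with probability tending to one. In that case $U_T$ vanishes identically.
\end{remark}

\begin{remark}[Random thresholds]\label{random}
Theorem \ref{det} holds for each realization, so $\tau$ may depend on the data and on the signflips. For a number $\tau_*>0$, let $\mathcal E$ be the event that $\tau\ge\tau_*$ and Assumption \ref{A2} holds. Run the proof of Theorem \ref{main} with $\tau_*$ in the definition of $r$. It shows that the intersection of $\mathcal E$ with the event in \eqref{strong} has probability at most the right side of \eqref{strong} evaluated at $\tau_*$. Thus $\hat\beta$ is consistent whenever $\PP(\mathcal E)\to1$ for a sequence $\tau_*$ obeying Assumption \ref{A3}. As in \cite{LG}, these conditions on the threshold are hypotheses; we do not claim that a given signflip quantile meets them.
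\end{remark}

\begin{remark}[The screening theorems]
Consider population standardization. By \eqref{noise}, retaining an unchanged entry forces $M>\sqrt{\tau/2}$. Since $\nu\ge\sqrt T/8$ by \eqref{nu}, Lemma \ref{tail} also proves Theorem 3.1 of \cite{LG}. The limit statement in their Theorem 3.2 follows from \eqref{strong}.

The rate stated in that theorem, $\PP(S\not\subset\hat S)\le c_4p^2Te^{-c_5\sqrt{\tau T}}$, is not needed for \eqref{LG} and fails in general. Take $p=2$, $\beta=1/2$ and $\tau=\log^3T$. Let the coordinates be symmetric signs whose correlation changes from $0$ to $\rho=5C_3\sqrt{\tau/T}$. Under the law $\PP_0$ with no change, $\EE_0\boldsymbol w(a)=1$, so $\PP_0(\hat S=\emptyset)\ge1/2$ for large $T$. The Cauchy--Schwarz inequality then gives, for large $T$,
\[
\PP(\hat S=\emptyset)\ge\frac{\PP_0(\hat S=\emptyset)^2}{\EE_0(d\PP_0/d\PP)}\ge\tfrac14(1-\rho^2)^{T/2}\ge\tfrac14e^{-25C_3^2\tau},
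\]
which eventually exceeds the stated bound.
\end{remark}

\section{Conclusion}

The consistency theorem of Li and Gao follows from a deterministic inequality and one application of Bernstein's inequality. Because the location error is bounded through a single retained entry, neither the number of retained entries nor their dependence plays a role. Independence over time and Assumption \ref{A1} serve only to bound $M$. A corresponding bound for dependent or heavy-tailed data could be combined with Theorem \ref{det} as it stands.

\appendix
\section{Appendix: Proofs of Main Results}

We begin with two auxiliary lemmas. The first is Bernstein's inequality (see \cite[Section 2.8]{V}), with its usual proof included for completeness. Set $\xi_{k0}=1$ and
\[
W_k^{ij}=\xi_{ki}\xi_{kj}-\EE\,\xi_{ki}\xi_{kj},\qquad 0\le i\le j\le p,\quad j\ge1 .
\]

\begin{lemma}\label{bern}
Under Assumption \ref{A1} there is $L\ge1$, depending only on $C_1,C_2$, with the following property. If real numbers $u_k$ satisfy $\sum_ku_k^2\le1$ and $\max_k|u_k|\le\nu^{-1/2}$, then for all $r>0$,
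\[
\PP\Bigl\{\Bigl|\sum_{k=1}^Tu_kW_k^{ij}\Bigr|\ge r\Bigr\}\le2\exp\Bigl\{-\frac{r\min(r,\sqrt\nu)}{4L^2}\Bigr\}.
\]
\end{lemma}

\begin{proof}
Write $W_k=W_k^{ij}$. Integrating the tail bound gives $\EE e^{C_2\xi_{ki}^2/2}\le1+C_1$ for $i\ge1$. Since $|W_k|\le1+(\xi_{ki}^2+\xi_{kj}^2)/2$, the Cauchy--Schwarz inequality gives $\EE e^{C_2|W_k|/2}\le(1+C_1)e^{C_2}$. By Jensen's inequality, $\EE e^{|W_k|/L}\le2$ for some $L=L(C_1,C_2)\ge1$.

For $|v|\le1$ the exponential series shows that $e^{vz}\le1+vz+v^2(e^{|z|}-1)$. Hence $\EE e^{vW_k/L}\le1+v^2\le e^{v^2}$. Take $v=\pm\theta u_k$ with $\theta=\min(r,\sqrt\nu)/(2L)$. By independence and Markov's inequality, the probability is at most $2e^{\theta^2-\theta r/L}\le2e^{-\theta r/(2L)}$.
\end{proof}

\begin{lemma}\label{tail}
Under Assumption \ref{A1}, with $c_0=(28L)^{-2}$,
\[
\PP(M\ge r)\le3p^2T\exp\{-c_0\,r\min(r,\sqrt\nu)\}.
\]
This holds for all $r>0$ under population standardization, and for $0<r\le\sqrt T$ under sample standardization.
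\end{lemma}

\begin{proof}
Let $M_0$ be the largest absolute value among the sums
\[
\frac{Q_t(W^{ij})}{\sqrt{n_t+\nu}}\quad(1\le t<T)\qquad\text{and}\qquad\frac1{\sqrt T}\sum_{k=1}^TW_k^{ij}.
\]
There are $Tp(p+3)/2\le\frac32p^2T$ of them, and Lemma \ref{bern} applies to each. Therefore
\begin{equation}\label{M0}
\PP(M_0\ge r)\le3p^2T\exp\{-r\min(r,\sqrt\nu)/(4L^2)\}.
\end{equation}

\textbf{Population standardization.} Here $N_a(t)=Q_t(W^{ij})$, so $M\le M_0$ and the claim follows.

\textbf{Sample standardization.} Suppose that $\delta:=M_0/\sqrt T\le1/4$. Then $|\bar\xi_i|\le\delta$ and $|T^{-1}\sum_k\xi_{ki}^2-1|\le\delta$, so
\[
s_i^2=\frac{T}{T-1}\Bigl(\frac1T\sum_k\xi_{ki}^2-\bar\xi_i^{\,2}\Bigr)\in\Bigl[1-2\delta,\ 1+2\delta+\frac2T\Bigr].
\]
The product $s_is_j$ lies in the same interval, and in particular $s_is_j\ge1/2$. Since $Q_t$ annihilates constants,
\[
s_is_jN_a(t)=Q_t(W^{ij})-\bar\xi_i\,Q_t(W^{0j})-\bar\xi_j\,Q_t(W^{0i})+(1-s_is_j)\Delta_ah(t).
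\]
By \eqref{tent}, $|\Delta_ah(t)|\le2n_t\le\sqrt{Tn_t}$. Dividing by $\sqrt{n_t+\nu}$, we obtain
\[
M\le2\bigl\{M_0+2\delta M_0+(2\delta+2/T)\sqrt T\bigr\}\le7M_0+2 .
\]
For $4\le r\le\sqrt T$, it follows that $M_0<r/14$ implies $M<r$, and \eqref{M0} at $r/14$ gives the claim. For $r<4$ the claimed bound exceeds one.
\end{proof}

\subsection{Proof of Theorem \ref{det}}

\textbf{Unchanged entries are discarded.} If $a\notin S$, then $\|G_a\|=\|N_a\|\le\sqrt2M<\sqrt\tau$ by \eqref{noise}. Thus $\hat S\subset S$.

\medskip\noindent
\textbf{Changed entries are retained.} If $a\in S$, then \eqref{tent}, \eqref{noise} and Assumption \ref{A2} give
\[
\|G_a\|\ge|\Delta_a|\,\|h\|-\|N_a\|>\frac{C_3\sqrt\tau}{\sqrt6\,b}-\sqrt2M\ge\frac34\sqrt{2\tau}>\sqrt\tau .
\]
Thus $\hat S=S\ne\emptyset$.

\medskip\noindent
\textbf{One entry bounds the location error.} Since $U_T(\hat t)\ge U_T(t_0)$ and $\hat S\neq\emptyset$, some $a\in\hat S\subset S$ satisfies $|G_a(\hat t)|\ge|G_a(t_0)|$. For this entry, \eqref{noise} gives
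\[
|\Delta_a|h(\hat t)+M\sqrt{T/2}\ \ge\ |G_a(\hat t)|\ \ge\ |G_a(t_0)|\ \ge\ |\Delta_a|h(t_0)-M\sqrt{T/2}.
\]
By \eqref{tent}, $b\,|\Delta_a|\,|\hat t-t_0|\le M\sqrt{2T}$. Inserting $|\Delta_a|>C_3b^{-2}\sqrt{\tau/T}$ and dividing by $T$ gives the bound on $|\hat\beta-\beta|$. \qed

\subsection{Proof of Theorem \ref{main}}

Since $S\ne\emptyset$, $|\Delta_a|\le2$ and $b\le1/2$, Assumption \ref{A2} implies
\begin{equation}\label{tauT}
C_3\sqrt\tau<\sqrt T/2 .
\end{equation}
Let $\gamma=\min(1,C_3)/4$ and $r=\gamma\epsilon\sqrt\tau$ with $0<\epsilon\le1$. Then $r\le\sqrt\tau/4$ and $r\le\sqrt T$. On the event $M<r$, Theorem \ref{det} gives $\hat S=S$ and $|\hat\beta-\beta|<\epsilon b$. Moreover $r\min(r,\sqrt\nu)\ge\gamma^2\epsilon^2\sqrt{\tau\min(\tau,\nu)}$, so Lemma \ref{tail} proves \eqref{strong} with $c_1=c_0\gamma^2$.

For $\tau\ge1$, apply \eqref{strong} with $\min(\epsilon,1)$ and use $b\le\beta$ and $\nu\ge1$ to get \eqref{weak}. For $\tau<1$, the right side of \eqref{weak} exceeds one.

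Finally, Assumption \ref{A3} forces $\tau\to\infty$. Then $T\to\infty$ by \eqref{tauT} and $\nu\to\infty$ by \eqref{nu}. For fixed $\epsilon\in(0,1]$ we eventually have $c_1\epsilon^2\sqrt{\min(\tau,\nu)}\ge c$, so the right side of \eqref{strong} is at most $3p^2Te^{-c\sqrt\tau}\to0$. As $b\le\beta<1$, both convergence statements follow. \qed

\end{document}
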